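# The sample cost of kernel choice in two-sample tests: an $n^{1+1/r}$ law

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test can be built by learning a witness function on part of the data and computing a studentized mean difference on the rest. We ask how simple the learning step can be. A rule of order $r$ uses a witness that is a polynomial of degree less than $r$ in the training labels; order two includes the maximum mean discrepancy (MMD) witness. A selection test scans a dictionary of such rules, chosen from the pooled unlabelled sample, against an explicit union-bound threshold. We prove that for every two-sample test on $n$ observations, some selection test of order $r$ on $O_r(n^{1+1/r})$ observations detects every pair of distributions that the first test detects. Nothing is assumed about the distributions or the sample space, and the null distribution is unknown. For each fixed $r$ and this class of tests, the bound is optimal up to logarithmic factors. The dictionary depends on the test being matched and may be exponentially large, so the results concern sample size, not running time.

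## 1 Introduction

Given observations from distributions $p$ and $q$, a two-sample test must decide between $\mathcal H_0:p=q$ and $\mathcal H_A:p\ne q$. Tests based on the MMD [6] require a kernel. Gretton et al. [7] proposed to choose it on a training sample, by maximizing the ratio of the statistic to its standard deviation. Holding out data keeps the threshold simple and avoids a bootstrap.

Later work went in two directions. One keeps the training sample and learns a flexible kernel or witness from it [12, 10, 17]. The other scans a collection of kernels and corrects for multiplicity [5, 16], where the collection may itself be learned from the pooled sample without labels [3]. The optimality results we know for these methods concern particular alternatives, such as smoothness classes. For arbitrary sets of alternatives, a recent paper characterizes the detection radius by a second-moment quantity [18], but in the Gaussian mean model, where the null is known.

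We compare ratio maximization with *all* two-sample tests, on *all* alternatives, under the full composite null. The answer is governed by the degree to which the witness depends on the training labels. With degree at most $r-1$, matching a test on $n$ observations takes $O_r(n^{1+1/r})$ observations, and the exponent cannot be lowered for the selection tests defined below. Fixed witnesses cost $n^2$, and MMD witnesses cost $n^{3/2}$. Every further degree saves a power of $n$ in the worst case, which no unsupervised processing of the pooled sample can recover. A slowly growing degree brings the cost to $n^{1+o(1)}$.

Section 2 defines the statistics and the test. Section 3 states the upper bound and proves the inequality on the discrete cube that underlies it. Section 4 constructs the dictionary, and Section 5 proves the lower bound.

## 2 Witness statistics, and a selection test

### 2.1 Rules of order $r$

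We merge the two data streams using fair coins. An observation is a pair $(z_i,y_i)$, where the label $y_i\in\{\pm1\}$ is uniform, and $z_i$ is drawn from $p$ if $y_i=1$ and from $q$ otherwise. Under $\mathcal H_0$ the labels are independent of the points. Under $\mathcal H_A$, replacing the labels by fresh coins gives a null sample for $(p+q)/2$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $p=q$.

A *rule of order $r$* on $N$ observations consists of a held-out set $A\subseteq\{1,\dots,N\}$ and multilinear polynomials $w=(w_i)_{i\in A}$, of degree at most $r-1$, in the training labels $(y_j)_{j\notin A}$. Its statistic, regularized variance and ratio are
$$
\hat\eta=\sum_{i\in A}y_iw_i(y),\qquad \hat\sigma^2=\sum_{i\in A}\sum_{J\subseteq A^c}\big(\partial_Jw_i(y)\big)^2,\qquad R=\hat\eta/\hat\sigma. \tag{1}
$$
Here $\partial_J$ is the mixed derivative in the variables of $J$, and $R=0$ if $w\equiv0$. The terms with $J=\emptyset$ give the conditional null variance of $\hat\eta$. The others penalize sensitivity to the training labels.

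A rule of order one is a fixed witness. The choice $w_i=\sum_{j\notin A}k(z_i,z_j)y_j$ has order two, and $\hat\eta$ is then a cross-MMD statistic [17]. Every $A\times A^c$ matrix is a block of some Gram matrix, so all rules of order two have this form, up to a fixed offset. Combining base kernels with weights equal to their training MMD estimates gives order four. This is the $l_2$ strategy of [7] without its sign constraint.

### 2.2 The test

A *selection test of order $r$* sees $z_1,\dots,z_N$, but no labels, and chooses a sequence of rules of order $r$, possibly at random. We call this sequence the dictionary. The test rejects if
$$
R_j\ \ge\ 2\sqrt{\log\big(2j(j+1)/\alpha\big)}\quad\text{for some } j\ge1. \tag{2}
$$
Since $|R_j|\le\sqrt N$, only finitely many rules matter. Under $\mathcal H_0$, Hoeffding's inequality conditional on the training labels gives $\Pr(R_j\ge x)\le e^{-x^2/2}$. The test therefore has level $\alpha$ at every sample size.

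## 3 Choice of witness

**Theorem 1.** *For $\alpha,\beta,\delta\in(0,1)$ there is a constant $C$ with the following property. Let $\phi$ be any level-$\alpha$ test on $n$ observations from any measurable space, let $r\ge1$, and let*
$$N\ge(Cr)^{16r}\,n^{1+1/r}.$$
*There is a selection test of order $r$ on $N$ observations that has power at least $1-\beta$ against every $(p,q)$ against which $\phi$ has power at least $\alpha+\delta$.*

Taking $r$ of order $\sqrt{\log n/\log\log n}$ gives $N=n\exp\big(O(\sqrt{\log n\log\log n})\big)$.

The proof studies the labels through Gaussian noise. For a distribution $\nu$ on $\{\pm1\}^N$, let $y\sim\nu$ and $X_t=\sqrt t\,y+W$, where $W$ is an independent standard Gaussian vector. Let $f_\nu(t)$ be the Kullback–Leibler divergence of the law of $X_t$ from its law under uniform labels. The next theorem says that if no rule of order $r$ is useful, this divergence grows like $t^{r+1}$, up to a small additive term. We write $R_+=\max(R,0)$.

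**Theorem 2.** *Let $\pi$ be a distribution on $\{\pm1\}^N$ and $K\ge1$. Suppose that every rule of order $r$ and every $\nu\ll\pi$ satisfy*
$$\mathbf E_\nu R_+^2\le K\big(1+\mathrm{KL}(\nu\|\pi)\big). \tag{3}$$
*Then, with $t_0=(14rK)^{-8r}$,*
$$f_\pi(t)\le\sqrt t+e^{4r}N(t/t_0)^{r+1}\qquad\text{for }0<t\le t_0.$$

We need two lemmas. Let $a_i$ be the conditional mean of $y_i$ under $\nu$, given all coordinates of $X_t$ except the $i$th. Put $a=(a_i)_{i\le N}$ and $h_\nu(t)=\mathbf E|a|^2$. For vectors and tensors, $|\cdot|$ is the Euclidean norm of all entries.

**Lemma 3.** *For $0<t\le1$,*
$$t\,h_\nu'(t)=\mathbf E|\nabla a|^2,\qquad(1-4t)h_\nu(t)\le2f_\nu'(t)\le h_\nu(t).$$

*Proof.* Realize $\sqrt tX_t$ as $ty$ plus a Brownian motion. By the filtering equation [11], $a_i$ is a martingale in $t$. Its quadratic variation grows at rate $\sum_{j\ne i}c_{ij}^2$, where $c_{ij}$ is the covariance of $y_i$ and $y_j$ under the conditioning that defines $a_i$. Bayes' formula gives $\partial_ja_i=\sqrt t\,c_{ij}$, which proves the identity.

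Under uniform labels, $X_t$ has a product density with even factors. The expectation of its logarithm is therefore the same for all $\nu$, so $f_\nu=I_{\rm unif}(y;X_t)-I_\nu(y;X_t)$. The I-MMSE formula [8] states that $\frac{d}{dt}I(y;X_t)=\frac12\mathbf E|y-\mathbf E[y|X_t]|^2$.

Put $\tau=\tanh(\sqrt tX_{t,i})$, and let $\mathbf E_0$ integrate $X_{t,i}$ under a uniform label. Given the other coordinates, $X_{t,i}$ has relative density $1+a_i\tau$, and $\mathbf E[y_i|X_t]=(a_i+\tau)/(1+a_i\tau)$. Since $\tau$ is symmetric under $\mathbf E_0$,
$$
2f_\nu'=\sum_i\mathbf E\,\mathbf E_0\Big[\frac{(a_i+\tau)^2}{1+a_i\tau}-\tau^2\Big]=\sum_i\mathbf E\Big[a_i^2\,\mathbf E_0\frac{(1-\tau^2)^2}{1-a_i^2\tau^2}\Big].
$$
The last fraction lies between $1-2\tau^2$ and $1$, and $\mathbf E_0\tau^2\le t(1+t)\le2t$. $\square$

We say that $\nu$ is *$\rho$-contracting at $t$* if
$$\operatorname{Var}\big(\mathbf E[\psi(X_t)\mid y]\big)\le\rho\operatorname{Var}\psi(X_t)\quad\text{for all square-integrable }\psi. \tag{4}$$
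This extends to tensor-valued $\psi$ by summing over entries. It also extends to all $s\le t$, since $X_s$ can be simulated from $X_t$. Under contraction, slow growth of $h_\nu$ produces a useful polynomial witness.

**Lemma 4.** *Let $0<\varepsilon\le1/2$, $t\le1/4$, and let $\nu$ be $\rho$-contracting at $t$ with $\rho\le(\varepsilon/32)^r$. Suppose that $0<s\le(1-\varepsilon)t$ and $s\,h_\nu'(s)\le(r-\varepsilon)h_\nu(s)$. Then some rule of order $r$ has*
$$\mathbf E_\nu R_+^2\ge32^{-r}\varepsilon\,h_\nu(s).$$

*Proof.* We work at time $s$ and write $h=h_\nu(s)$, which we may assume positive. For a smooth function $\psi$ of $X_s$, put $\psi^{(l)}(y)=\mathbf E[\nabla^l\psi(X_s)\mid y]$. The Hermite expansion in $W$ gives
$$\mathbf E\langle\psi,\chi\rangle=\sum_{l\ge0}\frac1{l!}\mathbf E\langle\psi^{(l)},\chi^{(l)}\rangle. \tag{5}$$

**A low-degree coefficient.** Let $e_l=\mathbf E|a^{(l)}|^2/l!$. By (5) and Lemma 3, $\sum_le_l=h$ and $\sum_lle_l\le(r-\varepsilon)h$. Hence $\sum_{l<r}e_l\ge\varepsilon h/r$, and some $d<r$ has $e_d\ge\varepsilon h/r^2$.

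We show that $a^{(d)}(y)$ is close to its mean $T$. Write $X_s=\tilde X+\sqrt\varepsilon\,W'$, where $\tilde X=\sqrt s\,y+\sqrt{1-\varepsilon}\,W''$ and $W',W''$ are independent standard Gaussians. Then $\tilde X$ is a rescaling of $X_{s/(1-\varepsilon)}$, so (4) applies to it.

The function $\psi(x)=\mathbf E\nabla^da(x+\sqrt\varepsilon W')$ satisfies $\mathbf E[\psi(\tilde X)|y]=a^{(d)}(y)$. Bessel's inequality in $W'$ gives $\varepsilon^d\mathbf E|\psi(\tilde X)|^2/d!\le h$. Therefore
$$\mathbf E|a^{(d)}-T|^2/d!\le\rho\varepsilon^{-d}h\le\frac{\varepsilon h}{2r^2},\qquad\text{and so}\qquad|T|^2/d!\ge\frac{\varepsilon h}{2r^2}.$$

**A split.** The entry $T_{i;j_1\dots j_d}$ vanishes if $i\in\{j_1,\dots,j_d\}$. Let $T^A$ retain the entries with $i\in A$ and $j_1,\dots,j_d\notin A$. A uniformly random $A$ retains each nonzero entry with probability at least $2^{-r}$. Fix $A$ with
$$v:=|T^A|^2/d!\ge\frac{\varepsilon h}{2^{r+1}r^2}. \tag{6}$$

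**A polynomial.** Let $P$ be the $\mathbb R^A$-valued polynomial of degree $d$ in the coordinates outside $A$ such that
$$\nabla^dP=T^A,\qquad\mathbf E\nabla^lP(X_s)=0\quad(l<d).$$
This Appell polynomial [2] is found by choosing its homogeneous parts in decreasing order of degree. Put $Q=\mathbf E|P|^2$. Applying (5) to each $\nabla^lP$ gives
$$\sum_{l\le d}\frac{\mathbf E|\nabla^lP|^2}{l!}=\sum_{m\le d}2^m\frac{\mathbf E|P^{(m)}|^2}{m!}\le2^dQ. \tag{7}$$
For $l<d$ the coefficient $P^{(l)}$ has mean zero. By (4) and (7),
$$Q-v=\sum_{l<d}\mathbf E|P^{(l)}|^2/l!\le2^d\rho\,Q.$$
Thus $Q\le2v$ and $Q-v\le2^r\rho v$. As $P$ does not depend on the coordinates in $A$, equations (5) and (6) yield
$$\mathbf E\langle y_A,P\rangle=\mathbf E\langle a_A,P\rangle\ge v-\sqrt{h(Q-v)}\ge v/2.$$

**A rule.** For fixed $W$, let $w$ be the multilinear polynomial that agrees on the cube with $y\mapsto P(\sqrt s\,y+W)$. Its degree is at most $d$. The derivative $\partial_Jw(y)$ is a divided difference over flips of the labels in $J$. By Taylor's formula it is a sum of terms
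$$\pm2^{|\kappa|-|J|}s^{|\kappa|/2}\,\partial^\kappa P(X_s)/\kappa!$$
over the at most $2^d$ multi-indices $\kappa$ with support $J$ and $|\kappa|\le d$. Since $s\le1/4$, Cauchy–Schwarz and (7) give $\mathbf E\hat\sigma^2\le4^dQ\le4^rv/2$. Finally, $\hat\eta\le R_+\hat\sigma$, so
$$\mathbf ER_+^2\ge\frac{(\mathbf E\hat\eta)^2}{\mathbf E\hat\sigma^2}\ge\frac v{2\cdot4^r}\ge32^{-r}\varepsilon h.$$
Because $W$ is independent of $y$, some fixed value of $W$ attains this bound. $\square$

*Proof of Theorem 2.* We obtain contraction by passing from $\pi$ to a penalized maximizer. Paying entropy to remove correlations is familiar from pinning arguments [13, 15], and the perturbation step is the usual link between information ratios and maximal correlation [1]. Put
$$U(\nu)=1+\mathrm{KL}(\nu\|\pi),\qquad F(t)=\max_{\nu\ll\pi}\big[f_\nu(t)-\sqrt t\,U(\nu)\big].$$
The maximum is attained, and $F$ is continuous. Fix $t\le t_0$ with $F(t)>0$, let $\nu$ be a maximizer, and write $U=U(\nu)$.

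Let $\psi(y)$ have mean zero under $\nu$. Average the objective over the two measures $(1\pm\theta\psi)\nu$. The average exceeds $F(t)$ by
$$\frac{\theta^2}2\Big(\operatorname{Var}\big(\mathbf E[\psi|X_t]\big)-\sqrt t\operatorname{Var}\psi\Big)+o(\theta^2),$$
so the bracket is nonpositive. The two conditional expectation operators are adjoint, and have the same norm on mean-zero functions. Hence $\nu$ is $\sqrt t$-contracting at $t$.

Set $\varepsilon=\varepsilon(t)=32t^{1/(4r)}$ and $H=32^rKU/\varepsilon$. The choice of $t_0$ ensures that
$$\sqrt t\le(\varepsilon/32)^r,\qquad6r^2\varepsilon\le1,\qquad tH/2\le\sqrt t\,U/4.$$
Let $t'=(1-\varepsilon)t$. By (3) and Lemma 4, every $s\le t'$ with $h_\nu(s)>H$ satisfies $s\,h_\nu'(s)>(r-\varepsilon)h_\nu(s)$. Since $h_\nu$ is nondecreasing,
$$h_\nu(s)\le H+h_\nu(t)(s/t')^{r-\varepsilon}\qquad(s\le t').$$
Integrating and using Lemma 3,
$$2f_\nu(t)\le tH+t\,h_\nu(t)\Big(\frac1{r+1-\varepsilon}+\varepsilon\Big).$$
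Put $\lambda(t)=r+1-6r^2\varepsilon$. Then $1\le\lambda(t)\le(1-4t)\big(\frac1{r+1-\varepsilon}+\varepsilon\big)^{-1}$, and the lower bound in Lemma 3 gives
$$t f_\nu'(t)\ge\lambda(t)\big(f_\nu(t)-\sqrt t\,U/4\big)\ge\lambda(t)F(t)+\sqrt t\,U/2.$$

The same $\nu$ is a competitor at later times. Hence the lower right derivative of $F$ is at least $\lambda(t)F(t)/t$ wherever $F$ is positive. In particular, $F$ stays positive up to $t_0$. We have $\int_0^{t_0}6r^2\varepsilon(s)\,ds/s\le4r$, and $F(t_0)\le N$ by Lemma 3. Integration gives
$$F(t)\le e^{4r}N(t/t_0)^{r+1},$$
which is also true when $F(t)\le0$. The theorem follows from $f_\pi(t)\le F(t)+\sqrt t$. $\square$

## 4 Construction of the dictionary

*Proof of Theorem 1.* Fix the points $z_1,\dots,z_N$. Let $I$ be a uniformly random ordered $n$-tuple of distinct indices. Let $\phi_I(y)\in[0,1]$ be the rejection probability of $\phi$ on those observations. With $y'$ uniform on the cube, define
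$$g(y)=\mathbf E_I\phi_I(y)-\mathbf E_{I,y'}\phi_I(y'),\qquad\mathcal Y=\{y:g(y)\ge\delta/2\}.$$
The set $\mathcal Y$ is computed without the true labels.

Suppose $\phi$ has power at least $\alpha+\delta$ against $(p,q)$. At the true labels, $g$ is a U-statistic of order $n$ whose kernel lies in $[-1,1]$. Its mean is at least $\delta$, because fresh labels give a null sample. Its variance is at most $n/N$ [9]. So the true labels lie in $\mathcal Y$ except with probability $4n/(\delta^2N)$, which is at most $\beta/2$ for large $C$. It remains to find a dictionary that rejects each $y\in\mathcal Y$ with probability at least $1-\beta/2$.

**From subsampling to Gaussian noise.** Write $g=\sum_{S\ne\emptyset}\hat g(S)y^S$, where $y^S=\prod_{i\in S}y_i$. The coefficient $\hat\phi_I(S)$ vanishes unless $S\subseteq I$, an event of probability at most $(n/N)^{|S|}$. Cauchy–Schwarz and Parseval's identity give
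$$\sum_S\hat g(S)^2(N/n)^{|S|}\le1. \tag{8}$$

Put $t=100n/(\delta^2N)\le1$. With $W'$ a further independent standard Gaussian vector, consider the complex vector
$$Z=(X_t+\mathrm iW')/\sqrt t=y+(W+\mathrm iW')/\sqrt t.$$
Under uniform labels its coordinates are independent and centred, with $\mathbf E|Z_j|^2\le3/t$. By (8),
$$\mathbf E_{\rm unif}|g(Z)|^2\le\frac{3n}{Nt}=\frac{3\delta^2}{100}.$$

For a circular complex Gaussian $\xi$, Jensen's formula gives $\mathbf E\log|c+c'\xi|\ge\log|c|$. Applying this one coordinate at a time shows that $\mathbf E[\log|g(Z)|\mid y]\ge\log|g(y)|$. The variational formula for relative entropy now gives, for every $\pi$ supported on $\mathcal Y$,
$$f_\pi(t)\ge\mathbf E_\pi\log|g(Z)|^2-\log\mathbf E_{\rm unif}|g(Z)|^2\ge\log\frac{100}{12}>2. \tag{9}$$

**A distribution on rules.** Let $K\ge1$ be a constant, fixed below in terms of $\alpha$ and $\beta$. For large $C$, the assumption on $N$ implies
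$$N\ge e^4\Big(\frac{100}{\delta^2t_0}\Big)^2n^{1+1/r}.$$
Then $t\le t_0$, and the bound in Theorem 2 is at most $2$. By (9), condition (3) fails for every $\pi$ on $\mathcal Y$. By the variational formula, each such $\pi$ therefore admits a rule with $\mathbf E_\pi e^{R_+^2/K}>e$.

As $\mathcal Y$ is finite, the minimax theorem provides a finitely supported distribution $\Lambda$ on rules such that
$$\mathbf E_\Lambda e^{R_+(y)^2/K}\ge5/2\qquad\text{for all }y\in\mathcal Y.$$
It depends on the points only through the subset $\mathcal Y$ of the cube, so it can be chosen measurably. For each $y\in\mathcal Y$, some integer $u\ge1$ satisfies
$$\Lambda\big(R_+(y)^2\ge Ku/2\big)\ge e^{-2u}.$$
Otherwise the expectation would be at most $e^{1/2}+\sum_{u\ge1}e^{(u+1)/2-2u}<5/2$.

Draw the dictionary independently from $\Lambda$. With probability at least $1-\beta/2$, some $j\le\lceil e^{2u}\log(2/\beta)\rceil$ has $R_j(y)\ge\sqrt{Ku/2}$. For these $j$, the squared threshold in (2) is at most $16u+O_{\alpha,\beta}(1)$. A sufficiently large $K=K(\alpha,\beta)$ completes the proof. $\square$

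## 5 Hard instances

**Theorem 5.** *Fix $r\ge1$ and $\alpha\in(0,1)$. There is a constant $C$ such that, for all large $n$, some finite space carries a level-$\alpha$ test $\phi$ on $n$ observations with the following property. For every selection test of order $r$ on*
$$N\le n^{1+1/r}/(\log n)^C$$
*observations, there is a pair $(p,q)$ against which $\phi$ has power $1-o(1)$ and the selection test has power at most $\alpha+o(1)$. The error terms are uniform over selection tests.*

In the construction, the pooled sample reveals weak parity relations among groups of $r+1$ labels, and nothing else. We first show that rules of order $r$ cannot use such information.

**Lemma 6.** *There is a constant $C_r$ such that the following holds. Under $\pi$, let the labels form independent blocks of size at most $b$, where $b\ge2$. Suppose that any $r$ or fewer labels are jointly uniform. Suppose also that each block has density in $[1-\omega,1+\omega]$ relative to uniform, where $\omega\le b^{-C_r}$. Then every rule of order $r$ satisfies $\mathbf E_\pi e^{R_+^2/4}\le2$.*

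*Proof.* The letter $B$ denotes a quantity bounded by a power of $b$ that depends only on $r$. Assume $w\not\equiv0$, so that $\hat\sigma>0$. Put $m_i=\mathbf E_\pi[y_i\mid y_{A^c}]$, and split $R=R'+R''$, where
$$R'=\sum_{i\in A}(y_i-m_i)w_i/\hat\sigma,\qquad R''=Y/\hat\sigma,\qquad Y=\sum_{i\in A}m_iw_i.$$
We have $R_+^2\le\frac87R'^2+8(R''_+)^2$. By Hölder's inequality, it suffices to bound both $\mathbf Ee^{R'^2/3}$ and $\mathbf Ee^{14(R''_+)^2}$ by $2$.

**The held-out labels.** Given the training labels, the blocks of $y_A$ are independent. Any exponential tilt of one block has density at most $(1+\omega)/(1-\omega)\le9/8$ relative to a product measure. Its covariance is therefore at most $\frac98I$. Thus $R'$ is subgaussian with variance proxy $9/8$, which gives $\mathbf Ee^{R'^2/3}\le2$.

**The training labels.** From now on, all functions and measures concern the training labels. For a block $G$, put $\xi_G=\sum_{i\in G\cap A}m_iw_i$. Let $\mathbf E_G$ integrate out that block under $\pi$, and let $D_G=I-\mathbf E_G$. Each $m_i$ depends only on its own block, and $|m_i|\le2\omega$. Every monomial of $y_iw_i$ with $i\in G$ contains between $1$ and $r$ labels from $G$. Hence $\mathbf E_G\xi_G=0$.

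Let $\mathcal B$ contain each block independently with probability $1/2$, and set
$$\xi_G^{\mathcal B}=\prod_{G'\ne G}(I\pm D_{G'})\,\xi_G,$$
with the plus sign exactly when $G'\in\mathcal B$. Its average over $\mathcal B$ is $\xi_G$. It depends only on the blocks in $\mathcal B\cup\{G\}$, and $\mathbf E_G\xi_G^{\mathcal B}=0$. We claim that, pointwise,
$$\sum_G\mathbf E_{\mathcal B}\max_{y_G}|\xi_G^{\mathcal B}|^2\le B\omega^2\hat\sigma^2. \tag{10}$$
Indeed, Taylor's formula in $y_G$, followed by orthogonality of the random signs, bounds the left side by
$$B\omega^2\sum_G\sum_{i\in G\cap A}\sum_{S\subseteq G}\sum_{\mathcal J\not\ni G}\Big(\prod_{G'\in\mathcal J}D_{G'}\,\partial_Sw_i\Big)^2,$$
where $\mathcal J$ ranges over sets of blocks. Each expression in parentheses combines at most $B$ derivatives $\partial_{S\cup S'}w_i(y)$, with coefficients bounded by $2^r$. The sets $S'$ that occur meet exactly the blocks in $\mathcal J$. Thus each derivative occurs in only one such expression, and (10) follows.

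For any distribution $\nu$, let $k_G(\tau)$ be the expected divergence from $\pi_G$ of the conditional law of $y_G$, when each other block is revealed with probability $\tau$. This is nondecreasing in $\tau$, by convexity. The chain rule in a random order gives $\sum_G\int_0^1k_G=\mathrm{KL}(\nu\|\pi)$, so $\sum_Gk_G(1/2)\le2\,\mathrm{KL}(\nu\|\pi)$. Pinsker's inequality, Cauchy–Schwarz and (10) now give
$$\mathbf E_\nu Y\le B\omega\sqrt{\mathrm{KL}(\nu\|\pi)\,\mathbf E_\nu\hat\sigma^2}.$$
Let $\Omega_j=\{e^j\le\hat\sigma<e^{j+1}\}$. Taking $\nu$ to be $\pi$ conditioned on $\Omega_j\cap\{R''\ge x\}$, with $x>0$, yields
$$\pi\big(\Omega_j\cap\{R''\ge x\}\big)\le e^{-x^2/(B\omega^2)}. \tag{11}$$

To sum over $j$, let $V=(\partial_Jw_i)_{i,J}$, so that $|V|=\hat\sigma$. Let $V^G$ retain the entries for which $J$ meets $G$. Then $\sum_G|V^G|^2\le r|V|^2$. By Taylor's formula, changing block $G$ moves $V$ by at most $B|V^G|$. Applying this in both directions shows that $\hat\sigma$ changes by a factor of at most $B$, and hence that $\log\hat\sigma$ changes by at most $B|V^G|/|V|$.

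The Efron–Stein inequality therefore gives $\operatorname{Var}(\log\hat\sigma)\le B$. By Cauchy–Schwarz with weights $1+(j-\mathbf E\log\hat\sigma)^2$, we obtain $\sum_j\pi(\Omega_j)^{1/2}\le B$. Together with (11),
$$\pi(R''\ge x)\le Be^{-x^2/(B\omega^2)}.$$
For large $C_r$ this implies $\mathbf Ee^{14(R''_+)^2}\le2$. $\square$

*Proof of Theorem 5.* Put
$$b=(r+1)\lceil\log n\rceil,\qquad\theta=b^{-C_r-2},\qquad\gamma=\theta^{-2}\log n\Big/\binom n{r+1}.$$

**A random pair $(p,q)$.** Give each of $L$ individuals an independent uniform sign $\zeta_a$. For each set $e$ of $r+1$ individuals, independently set $J_e=0$ with probability $1-\gamma$, and $J_e=\pm\prod_{a\in e}\zeta_a$ with probabilities $\gamma(1\pm\theta)/2$.

Regard $J_e$ as an element of $\mathbb Z_3$, and hide it by additive secret sharing: the members of $e$ receive elements of $\mathbb Z_3$ that are uniform subject to having sum $J_e$. An individual's point consists of its name and all its shares. Let $p$ and $q$ be uniform on the points with sign $+1$ and $-1$, respectively.

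Take $L$ sufficiently large in terms of $n$. Up to $o(1)$ in total variation, a sample of size at most $n^2$ then consists of distinct individuals, chosen independently of the construction and labelled by their signs. Its points determine $J_e$ for the sets $e$ inside the sample. Given these symbols, all the shares are independent of the labels.

**The test $\phi$.** Decode $J_e$ for each $(r+1)$-subset of the $n$ observations, using $0$ if names repeat. Reject if
$$\sum_eJ_ey^e>\Big(\alpha^{-1}\sum_eJ_e^2\Big)^{1/2}.$$
Under any null, the monomials $y^e$ are orthonormal given the points. So $\phi$ has level $\alpha$ by Chebyshev's inequality.

Under the construction, the terms $J_ey^e$ are independent. Their sum has mean $\theta^{-1}\log n$ and variance at most $\theta^{-2}\log n$, while $\mathbf E\sum_eJ_e^2=\theta^{-2}\log n$. The average power of $\phi$ is thus $1-o(1)$.

**Selection tests.** On $N$ observations, the sets with $J_e\ne0$ form a random $(r+1)$-uniform hypergraph with edge probability $\gamma$. For large $C$ we have $\gamma N^r=o(1)$. The expected number of cycles with $l\ge2$ edges is at most $(\gamma N^r)^l$. The expected number of trees with $l$ edges is at most $N\,(O_r(\gamma N^r))^l$. With probability $1-o(1)$, the hypergraph is therefore a forest whose components have at most $b$ vertices.

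In a forest, a nonempty set of $l$ edges has at least $l(r-1)+2\ge r+1$ vertices of degree one. Given the points, the labels consequently have density
$$\prod_e(1+\theta J_ey^e)$$
relative to uniform, and every nonconstant monomial of this density has degree at least $r+1$. The density factorizes over components, and each factor is within $2b\theta\le b^{-C_r}$ of $1$.

Lemma 6 thus applies to every rule in the dictionary. By Markov's inequality, the conditional probability of (2) is at most $\sum_j\alpha/(j(j+1))=\alpha$. The selection test has average power at most $\alpha+o(1)$. Discard the $o(1)$ fraction of pairs on which $\phi$ does not have power $1-o(1)$. One of the remaining pairs satisfies both claims. $\square$

## 6 Conclusions

For selection tests of each fixed order $r$, we have determined the worst-case cost of matching an arbitrary two-sample test: it is $n^{1+1/r}$, up to logarithms. The upper bound needs no regularity, no knowledge of the null distribution and no bootstrap. The lower bound gives a precise sense in which training on labels, as in [7], achieves something that choosing kernels from the pooled sample cannot.

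Theorem 5 is specific to the regularized ratio (1) and the threshold (2), which is conservative by a constant factor. It does not cover a maximum calibrated exactly by permutations. Its distributions are also artificial, and natural classes may be much cheaper.

Two questions remain. The first is when a small, efficiently computable dictionary suffices. The second is whether $(Cr)^{16r}$ can be replaced by a polynomial in $r$. Rules of order $\log n$ would then match every test with $n\operatorname{polylog}n$ observations. This would be an analogue for testing of the expectation-threshold theorem [4, 14], in which a union bound locates every monotone threshold up to a logarithm.
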